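# A short proof that the implicit bias neuron model is well posed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohedano et al. recently proposed neural layers whose output is defined by a system of coupled implicit equations. Their basic theorem states that, below a threshold on the coupling strength, this system has exactly one solution, which minimizes an energy and is reached by gradient descent. Here we derive the theorem from one observation: after a rescaling, the coupling term is an averaging map minus the identity. One rearrangement then turns the equation into a contraction, for both signs of the coupling and up to the optimal threshold. The proof needs no Hessian, matrix estimate or line search, and it gives an explicit step size and rate. We also give short proofs of their universal approximation and global robustness results.

## Introduction

In a conventional neural layer, each unit applies an activation function to an affine function of the input. Motivated by a model of cortical cells [1], Mohedano et al. [2] add a bias that depends on the activities of all the units in the layer, and call the result an implicit bias neural network (IBNN). The activities then appear on both sides of their own definition. The central mathematical result of [2], on which the rest of its analysis relies, is that the definition nevertheless determines a computable output.

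The proof in [2] uses an energy of a type familiar from variational color correction [3]. It establishes coercivity, bounds the second variation to obtain strict convexity, and appeals to the convergence theory of line searches. General theories of implicit networks, based on monotone operators [4] or on non-Euclidean contractions [5], offer other routes. The closest to ours is that of Jafarpour et al. [5, Theorem 2]. They show that a damped iteration contracts in the maximum norm, given suitable bounds on the matrix measure and on the diagonal of the Jacobian.

For the IBNN, all that is needed from these methods can be replaced by the fact that an average of numbers is no larger in magnitude than the largest of them. The underlying device is classical. Writing a Laplacian as a multiple of "average minus identity" is the uniformization of Markov chains [6], and discounted averages are the basic contractions of dynamic programming [7]. Our contribution is to apply it to this nonlinear equation.

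## Results

### The neuron model

An IBNN layer of width $D$ sends $\mathbf x\in\mathbb R^N$ to $\Phi(\mathbf z)=(\phi(z_i))_{i=1}^D$, where $\phi$ is the activation, $\mathbf y=M\mathbf x-\mathbf b$, and

$$
\mathbf z=\mathbf y-\lambda B(\mathbf z),\qquad B_i(\mathbf z)=\sum_{k=1}^D w_{ik}\,\sigma(z_k-z_i). \tag{1}
$$

The standard model (SM) is the case $\lambda=0$. As in [2], we assume throughout that

- $w_{ik}=w_{ki}\ge0$ and $\sum_k w_{ik}=1$;
- $\sigma=S'$ for an even differentiable function $S$, so that $\sigma$ is odd.

The associated energy is

$$
E(\mathbf z)=\frac12\|\mathbf z-\mathbf y\|_2^2-\frac\lambda2\sum_{i,k}w_{ik}\,S(z_k-z_i). \tag{2}
$$

### The layer is well posed

**Theorem.** *For every $\mathbf y\in\mathbb R^D$ the following hold.*

*(i) If $0\le S(t)\le At^2$ for all $t$ and $4A\lambda<1$, then $E$ has a global minimizer, and every minimizer solves Eq. (1).*

*(ii) If $\sigma$ is differentiable with $0\le\sigma'\le K$, where $K>0$ and $2K\lambda<1$, then Eq. (1) has exactly one solution, and it is the unique minimizer of $E$.*

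*(iii) Under the hypotheses of (ii), gradient descent on $E$ with the constant step $1/(1-\lambda K)$ converges geometrically to this solution from every starting point.*

This contains Corollary 3.1 of [2] and the convergence to the unique output in its Corollary 3.2. There, uniqueness is stated under the hypotheses of (i) and (ii) together, and no explicit step or rate is given. Note that $\lambda$ may be arbitrarily large and negative.

The idea is to set $\kappa=\lambda K$ and $H(\mathbf z)=\mathbf z+B(\mathbf z)/K$, so that Eq. (1) reads

$$
\mathbf y=(1-\kappa)\,\mathbf z+\kappa\,H(\mathbf z). \tag{3}
$$

The map $H$ averages, so it does not increase distances. The first term on the right therefore dominates the second when $|\kappa|<1-\kappa$, and this inequality is exactly $2K\lambda<1$ (see Methods).

### Further properties of the layer

**Expressivity.** Proposition 5 of [2] states that an IBNN layer followed by an SM layer is a universal approximator, and its proof assumes an injective activation. We obtain this from a single use of the classical approximation theorem, by an argument that also covers ReLU directly. For sigmoidal $\sigma$ we then remove both the injectivity assumption and the SM layer, with $\lambda$ and the weights $w_{ik}$ prescribed in advance (see Methods).

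**Robustness.** For $\lambda\le0$, Eq. (3) and the triangle inequality show that the implicit bias never amplifies a perturbation of $\mathbf y$. This recovers Proposition 6 of [2] without proximal operators (see Methods).

## Discussion

The simplification lies in uniqueness and convergence, which follow together from Eq. (5) below. Part (i) keeps the coercivity argument of [2], shortened to one scalar inequality. The whole proof of the Theorem uses only elementary calculus.

Two other short routes are natural points of comparison. One can locate the spectrum of the Hessian of $E$ with Gershgorin's theorem, using a matrix computed in the robustness analysis of [2], and then invoke the convergence theorem for smooth strongly convex functions. Or one can compute the matrix measure and the diagonal of the Jacobian for each sign of $\lambda$, and then invoke [5, Theorem 2]. Each route requires a matrix estimate followed by a general convergence theorem, and the proof below requires neither. For $\lambda<0$, our step is the one that [5] would give from the diagonal bound $\lambda K$. For $\lambda>0$ it exceeds one, so the iteration is no longer a damped one.

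Corollary 3.2 of [2] also asserts convergence for suitably chosen steps under the growth condition alone, when there may be several solutions. We do not treat that separate assertion, nor the analyses of stealth attacks and memorization in [2].

## Methods

### Model solution

#### Existence, uniqueness, and energy minimization

Since $w$ is symmetric and $\sigma$ is odd, differentiating Eq. (2) gives

$$
\nabla E(\mathbf z)=\mathbf z-\mathbf y+\lambda B(\mathbf z). \tag{4}
$$

**Proposition 1.** *If $0\le S(t)\le At^2$ and $4A\lambda<1$, then $E$ attains its minimum, and every minimizer solves Eq. (1).*

*Proof.* Let $\lambda_+=\max(\lambda,0)$. The rows and columns of $w$ sum to one, and $(z_k-z_i)^2\le2z_k^2+2z_i^2$. Hence

$$
E(\mathbf z)\ge\tfrac12\|\mathbf z-\mathbf y\|_2^2-2A\lambda_+\|\mathbf z\|_2^2 .
$$

As $2A\lambda_+<\frac12$, this tends to infinity with $\|\mathbf z\|_2$. So the continuous function $E$ attains its minimum, and the gradient (4) vanishes at any minimizer. ∎

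**Proposition 2.** *Let $0\le\sigma'\le K$, with $K>0$ and $\kappa=\lambda K<\frac12$. Put*

$$
H(\mathbf z)=\mathbf z+\frac{B(\mathbf z)}K,\qquad G(\mathbf z)=\frac{\mathbf y-\kappa H(\mathbf z)}{1-\kappa}.
$$

*Then the solutions of Eq. (1) are the fixed points of $G$, and $G$ is a contraction in the maximum norm with factor $q=|\kappa|/(1-\kappa)<1$.*

*Proof.* The first claim is Eq. (3). For the second, let $\mathbf h=\mathbf z-\mathbf z'$. By the mean value theorem,

$$
\sigma(z_k-z_i)-\sigma(z'_k-z'_i)=K\theta_{ik}\,(h_k-h_i)\quad\text{for some }\theta_{ik}\in[0,1].
$$

Therefore

$$
H_i(\mathbf z)-H_i(\mathbf z')=\sum_k w_{ik}\big[(1-\theta_{ik})\,h_i+\theta_{ik}\,h_k\big]. \tag{5}
$$

This is a convex combination of coordinates of $\mathbf h$, so its magnitude is at most $\|\mathbf h\|_\infty$. Thus $\|G(\mathbf z)-G(\mathbf z')\|_\infty\le q\|\mathbf h\|_\infty$. ∎

**Corollary 2.1.** *Under the hypotheses of Proposition 2, Eq. (1) has exactly one solution $\mathbf z^*$, and it is the unique minimizer of $E$.*

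*Proof.* Subtracting $S(0)$ from $S$ changes $E$ by a constant and gives $0\le S(t)\le Kt^2/2$. By Proposition 1 with $A=K/2$, minimizers exist and are solutions. There is at most one solution, because a contraction has at most one fixed point. ∎

#### Practical computation of the solution

**Corollary 2.2.** *Under the same hypotheses, the iterates $\mathbf z^{(n+1)}=\mathbf z^{(n)}-\nabla E(\mathbf z^{(n)})/(1-\kappa)$ satisfy*

$$
\|\mathbf z^{(n)}-\mathbf z^*\|_\infty\le q^n\,\|\mathbf z^{(0)}-\mathbf z^*\|_\infty .
$$

*Proof.* By Eq. (4), $\nabla E(\mathbf z)=(1-\kappa)(\mathbf z-G(\mathbf z))$. So $\mathbf z^{(n+1)}=G(\mathbf z^{(n)})$, while $G(\mathbf z^*)=\mathbf z^*$. ∎

This completes the proof of the Theorem. The nonlinearity $\sigma(t)=\tanh(pt)$ used in [2] is covered with $K=p$.

Neither threshold can be relaxed in general. Take $D=2$, $w_{12}=w_{21}=1$, $S(t)=Kt^2/2$ and $A=K/2$. At $\lambda=1/(2K)=1/(4A)$, Eq. (1) becomes $y_1=y_2=(z_1+z_2)/2$, which has either no solution or infinitely many.

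### Expressivity

Let $X\subset\mathbb R^N$ be compact, and let $\phi$ be continuous and not a polynomial. We fix $\lambda$, $\sigma$ and one weight matrix $w$ for each width. Like [2], we use the classical theorem for SM networks [8, 9]: for any compact $Y\subset\mathbb R^d$, the finite sums $\sum_i c_i\,\phi(a_i(\cdot))$ with $a_i$ affine are dense in $C(Y)$.

#### An IBNN layer followed by an SM layer

The argument in [2] assumes that the solution map $F:\mathbf y\mapsto\mathbf z$ is single valued and continuous. This holds under the hypotheses of Proposition 2, because Eqs. (3) and (5) give

$$
\|\mathbf y-\mathbf y'\|_\infty\ge(1-\kappa-|\kappa|)\,\|F(\mathbf y)-F(\mathbf y')\|_\infty .
$$

We use the known principle that an injective feature map preserves universality (see, e.g., [10]).

**Proposition 3.** *Suppose that $F$ is single valued and continuous, and that $\phi$ is injective on some open interval $J$. Then networks formed by an IBNN layer of width $N$, an SM layer and a linear output are dense in $C(X)$.*

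*Proof.* Pick $t\in J$ and write $\mathbf 1=(1,\dots,1)$. Since $F(t\mathbf 1)=t\mathbf 1$, for small $\eta>0$ we have $F(t\mathbf 1+\eta\mathbf x)\in J^N$ for all $\mathbf x\in X$. The map $F$ is injective, because Eq. (1) expresses $\mathbf y$ in terms of $\mathbf z$. So the IBNN layer $V(\mathbf x)=\Phi(F(t\mathbf 1+\eta\mathbf x))$ is continuous and injective on the compact set $X$, hence a homeomorphism onto $V(X)$. Given $f\in C(X)$, apply the classical theorem to $f\circ V^{-1}$ on $V(X)$. ∎

#### A single IBNN layer

Now let $\sigma$ be sigmoidal, normalized so that $|\sigma|\le1$ and $\sigma(t)\to1$ as $t\to+\infty$. Then $S$ grows at most linearly, so $E$ attains its minimum and Eq. (1) has a solution for every $\lambda$.

We surround a few useful neurons with many idle ones that saturate $\sigma$. This makes the implicit bias of the useful neurons almost constant. A related use of biases to isolate a subnetwork appears in [11].

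**Proposition 4.** *For every $f\in C(X)$ and $\epsilon>0$ there are $D$, $M$, $\mathbf b$ and $\mathbf c$ such that $|f(\mathbf x)-\mathbf c\cdot\Phi(\mathbf z)|<\epsilon$ for every $\mathbf x\in X$ and every solution $\mathbf z$ of Eq. (1) with $\mathbf y=M\mathbf x-\mathbf b$.*

*Proof.* Choose an SM network $\sum_{i=1}^n c_i\,\phi(a_i(\mathbf x))$ within $\epsilon/2$ of $f$, and set $c_k=0$ for $k>n$. Since $\phi$ is uniformly continuous on bounded sets, it suffices to build, for each $\delta>0$, a layer with $|z_i-a_i(\mathbf x)|\le2|\lambda|\delta$ for all $i\le n$ and $\mathbf x\in X$.

Take $D>n$ with $n(n-1)/(D-1)\le\delta$. The entries of $w$ sum to $D$. Hence, for a uniformly random set $I$ of $n$ neurons, the sum of $w_{ik}$ over distinct $i,k\in I$ has mean at most

$$
D\cdot\frac{n(n-1)}{D(D-1)}\le\delta .
$$

Choose a set for which this sum is at most $\delta$, and relabel it as $\{1,\dots,n\}$. Define the affine map $\mathbf x\mapsto\mathbf y$ by

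$$
y_i=a_i(\mathbf x)+\lambda\sum_{k>n}w_{ik}\quad(i\le n),\qquad y_k=R\quad(k>n).
$$

Every solution satisfies $\|\mathbf z-\mathbf y\|_\infty\le|\lambda|$, so $z_k-z_i\ge R-a_i(\mathbf x)-3|\lambda|$ for $i\le n<k$. For large $R$, these pairs therefore satisfy $|1-\sigma(z_k-z_i)|\le\delta$, uniformly on $X$. For $i\le n$, Eq. (1) and $\sigma(0)=0$ give

$$
z_i-a_i(\mathbf x)=\lambda\sum_{k>n}w_{ik}\big[1-\sigma(z_k-z_i)\big]-\lambda\sum_{k\le n,\;k\ne i}w_{ik}\,\sigma(z_k-z_i),
$$

and each of the two sums has magnitude at most $\delta$. ∎

The outputs $\mathbf c\cdot\Phi(\mathbf z)$ lie in a compact interval, on which a one-variable SM network can approximate the identity. Appending such a network shows that, for sigmoidal $\sigma$, the two-layer class of [2] is dense for every continuous non-polynomial $\phi$.

### Robustness to input perturbations

The following estimate is of a kind well known for resolvents of nonlocal $p$-Laplacians [12, Proposition 4.1].

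**Proposition 5.** *Let $\lambda\le0$, let $\sigma$ be nondecreasing, and let $\mathbf z,\mathbf z'$ solve Eq. (1) for $\mathbf y,\mathbf y'$. Then $\|\mathbf z-\mathbf z'\|\le\|\mathbf y-\mathbf y'\|$ in both the maximum norm and the Euclidean norm.*

*Proof.* Let $s_{ik}\ge0$ be the difference quotient of $\sigma$ between $z_k-z_i$ and $z'_k-z'_i$, taken to be $0$ if these points coincide. As $\sigma$ is odd, $s_{ik}=s_{ki}$. Define $H$ and $\kappa$ using any $K>\max s_{ik}$.

Then Eq. (5) holds with $\theta_{ik}=s_{ik}/K$. It says that $H(\mathbf z)-H(\mathbf z')=Q\mathbf h$, where $\mathbf h=\mathbf z-\mathbf z'$ and $Q$ is symmetric and nonnegative with unit row sums. So $Q$ does not increase the maximum norm. Its eigenvalues therefore lie in $[-1,1]$, and by symmetry it does not increase the Euclidean norm either. Since $\kappa\le0$, Eq. (3) gives, in either norm,

$$
\|\mathbf y-\mathbf y'\|=\big\|(1+|\kappa|)\,\mathbf h-|\kappa|\,Q\mathbf h\big\|\ge\|\mathbf h\| . \qquad ∎
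$$

If, as assumed in Proposition 6 of [2], $\Phi$ is a similarity on a set containing these four points, multiplying by its ratio gives

$$
\|\Phi(\mathbf z)-\Phi(\mathbf z')\|_2\le\|\Phi(\mathbf y)-\Phi(\mathbf y')\|_2 .
$$

This is the comparison between IBNN and SM layers stated there.
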